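# Tight Topology Dependence of Decentralized SGD under Data-Dependent Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

Takezawa, Koloskova and Stich recently showed that the noise term in the rate of Decentralized SGD is governed by an average $K$ over all eigenvalues of the mixing matrix, which can be far smaller than the inverse spectral gap $\tau$. Their argument needs the mixing weights to be independent of the gradient noise. This fails once nodes choose neighbors or weights by looking at their parameters or minibatches. In this paper, we analyze arbitrary doubly stochastic mixing matrices that may depend on everything observed so far. For sub-Gaussian noise with total variance $\sigma^2$ and variance at most $\nu^2$ in any one direction, we show that the noise coefficient is at most $\sigma^2(K+1)+\nu^2\tau\log n$. Thus the spectral gap is charged to only one direction of the noise, and the full-spectrum rate holds for every such gossip rule when the noise is high-dimensional. We complement this with lower bounds that match up to the logarithm. In particular, with low-dimensional noise, an arbitrarily small local perturbation of the weights of a ring, torus or hypercube brings back the classical spectral-gap rate. For convex losses with a common minimizer, we also obtain a rate that contains no spectral gap.

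## 1 Introduction

In decentralized learning, each node takes a stochastic gradient step and then averages its parameter with a few neighbors (Lian et al., 2017). This averaging is inexact, so the nodes drift apart. A basic question is how much this drift costs on a given topology.

The classical answer uses the spectral gap $p$ of the mixing matrix and multiplies the noise variance $\sigma^2$ by $1/p$ (Koloskova et al., 2020). Takezawa et al. (2026) replaced $1/p$ with the eigenvalue sum $\frac1n\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$. On a ring of $n$ nodes this reduces the coefficient from $n^2$ to $n$, and on a torus from $n$ to $\log n$. Their result helps to explain why sparse topologies work well on homogeneous data. They left time-varying topologies open.

The two answers rest on different grounds. The spectral gap contracts *every* configuration of the nodes, so it does not matter how the mixing matrix was chosen. The eigenvalue sum describes how a matrix acts on noise that is *independent of that matrix*. Many gossip schemes violate this independence. Nodes may skip neighbors whose computation is late (Luo et al., 2019), communicate when their parameters diverge (Kamp et al., 2018), clip large differences (He et al., 2022), fit weights to current gradients (Dandi et al., 2022), or contact the neighbor that disagrees most (Verma et al., 2023). For such schemes it was unclear which of the two quantities is the right one.

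We show that both are needed, and that they multiply different statistics of the noise. Up to a logarithm, the coefficient is

$$
(\text{total variance})\times(\text{eigenvalue sum})\;+\;(\text{largest variance in one direction})\times(\text{inverse spectral gap}).
$$

The two known rates are the extreme cases of this formula.

Our contributions are as follows:

- We prove this rate for convex and non-convex losses. The mixing matrices may be time-varying, non-symmetric, and chosen by an adversary who sees the current stochastic gradients (Theorem 1).
- For convex losses with a common minimizer, we remove the spectral gap from both the rate and the stepsize (Theorem 2).
- We show that the new term is necessary, even when the graph is fixed and each weight changes by an arbitrarily small factor (Theorem 3).
- The upper bounds come from a decoupling inequality (Lemma 2). It shows that, in high dimension, any data-dependent rule accumulates about as much noise as its own matrices would if they were replayed on fresh noise.

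**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $J=\frac1n\mathbf 1\mathbf 1^\top$. The symbols $\mathcal O$, $\lesssim$ and $\gtrsim$ hide absolute constants unless stated otherwise. Throughout, $n\ge2$.

## 2 Problem Setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi)$ and $f^\star=\inf f>-\infty$. In round $r$, node $i$ holds $x_i^{(r)}$ and draws a sample $\xi_i^{(r)}$. The nodes then communicate with a matrix $W^{(r)}$. For $s<r$, let
$$\Phi_{s,r}=W^{(s)}W^{(s+1)}\cdots W^{(r-1)}.$$

### 2.1 Assumptions

Let $\mathcal F_r$ contain everything that happens before the samples of round $r$ are drawn, and let $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$.

**Assumption 1.** Given $\mathcal F_r$, the samples $\xi_i^{(r)}\sim\mathcal D_i$ are independent. The matrix $W^{(r)}\in[0,1]^{n\times n}$ is doubly stochastic and $\mathcal F_{r+1}$-measurable.

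Thus $W^{(r)}$ may depend on all past and current samples. The next two assumptions measure how well the realized matrices mix. They need only hold for the stepsize that is used.

**Assumption 2.** The quantities $K^{(r)}=\frac1n\sum_{s<r}\mathbb E\|\Phi_{s,r}-J\|_F^2$ satisfy $\frac1{R+1}\sum_{r=0}^RK^{(r)}\le K$.

**Assumption 3.** There is an integer $\tau\ge1$ such that $\mathbb E_r\|X(\Phi_{r,r+\tau}-J)\|_F^2\le\frac14\|X(I-J)\|_F^2$ for all $r$ and all $X\in\mathbb R^{d\times n}$.

Assumption 3 is a conditional form of the mixing assumption of Koloskova et al. (2020). Both assumptions can be checked one matrix at a time. Let $s_1,\dots,s_n$ be the singular values of $W-J$, and define
$$\kappa(W)=\frac1n\sum_{i=1}^n\frac{s_i^2}{1-s_i^2},\qquad p(W)=1-\max_is_i^2 .$$
For symmetric $W$, these are the eigenvalue sum and the spectral gap.

**Lemma 1.** *Suppose that Assumption 1 holds. If $\frac1R\sum_{r<R}\mathbb E\,\kappa(W^{(r)})\le K$, then Assumption 2 holds. If $p(W^{(r)})\ge p$ almost surely for all $r$, then Assumption 3 holds with $\tau=\lceil2/p\rceil$.*

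*In particular, fix a symmetric doubly stochastic $W$ with $p(W)>0$. We can take $K=2\kappa(W)+1$ and $\tau=\lceil4/p(W)\rceil$ if each $W^{(r)}$ is obtained from $W$ in one of the following ways, with arbitrary dependence on the data:*

1. *relabeling the nodes;*
2. *following $W$ with any further doubly stochastic averaging;*
3. *multiplying each edge weight by a symmetric factor in $[\frac12,1]$ and adjusting the diagonal.*

We make the following assumptions on the losses and the noise.

**Assumption 4.** Each $f_i$ is $L$-smooth.

**Assumption 5.** There are $0<\nu\le\sigma$ with the following property. For all $i$ and $x$, there is a matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\sigma^2$ and $\|\Sigma\|_{\rm op}\le\nu^2$ such that $z=\nabla F_i(x;\xi)-\nabla f_i(x)$ satisfies
$$\mathbb E\,e^{\langle v,z\rangle}\le e^{v^\top\Sigma v/2}\quad\text{for all }v\in\mathbb R^d .$$

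This implies $\mathbb Ez=0$ and $\mathbb E\|z\|^2\le\sigma^2$. We call $d_{\rm eff}=\sigma^2/\nu^2$ the effective dimension of the noise. For isotropic Gaussian noise, $d_{\rm eff}=d$.

**Assumption 6.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

**Assumption 7.** Each $f_i$ is convex, and $f$ has a minimizer $x^\star$ with $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta_\star^2$.

### 2.2 Decentralized SGD

All nodes start at the same point $x^{(0)}$ and update
$$x_i^{(r+1)}=\sum_{j=1}^nW_{ji}^{(r)}\Big(x_j^{(r)}-\eta\nabla F_j(x_j^{(r)};\xi_j^{(r)})\Big).$$
Let $X^{(r)}$, $\nabla F(X^{(r)})$ and $Z^{(r)}$ be the $d\times n$ matrices whose $i$-th columns are $x_i^{(r)}$, $\nabla f_i(x_i^{(r)})$ and the gradient noise of node $i$. Then
$$X^{(r+1)}=\big(X^{(r)}-\eta\nabla F(X^{(r)})-\eta Z^{(r)}\big)W^{(r)}.\tag{1}$$
We write $\bar x^{(r)}=\frac1n\sum_ix_i^{(r)}$, $F_0=f(x^{(0)})-f^\star$ and $r_0=\|x^{(0)}-x^\star\|^2$. For a fixed matrix, the following rate is known.

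**Proposition 1** (Takezawa et al., 2026, non-convex case)**.** *Let $W^{(r)}=W$ be fixed, symmetric and doubly stochastic, with $p=p(W)>0$. Suppose that Assumptions 4 and 6 hold, and that the noise is unbiased with variance at most $\sigma^2$. For a suitable $\eta$, the quantity $\frac1{R+1}\sum_{r=0}^R\mathbb E\|\nabla f(\bar x^{(r)})\|^2$ is*
$$\mathcal O\left(\sqrt{\frac{L\sigma^2F_0}{nR}}+\left(\Big(\sigma^2\kappa(W)+\frac{(1-p)\zeta^2}{p^2}\Big)\frac{L^2F_0^2}{R^2}\right)^{1/3}+\frac{LF_0}{Rp}\right).$$

The earlier rate of Koloskova et al. (2020) has $(1-p)/p$ in place of $\kappa(W)$.

## 3 Related Work

**Effect of the Full Spectrum.** Eigenvalue sums describe the steady-state error of linear averaging with additive noise (Xiao et al., 2007; Jadbabaie and Olshevsky, 2019). For Decentralized SGD, Neglia et al. (2020) and Vogels et al. (2022) gave bounds involving the whole spectrum, and the latter allow stepsizes that do not shrink with the spectral gap. Takezawa et al. (2026) is the closest work to ours. Versini et al. (2026) studied the stationary distribution, and Alghunaim et al. (2026) refined the spectral dependence of gradient tracking. These analyses use matrices that do not depend on the noise. The optimal time complexities of Tyurin and Richtárik (2024) likewise assume that communication times are independent of the stochastic gradients.

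**Data-Dependent Communication.** Lobel et al. (2011) and Verma et al. (2023) proved convergence of distributed subgradient methods with state-dependent communication. Alistarh et al. (2018) analyzed shared-memory SGD under an adaptive scheduler. To our knowledge, no earlier analysis of general data-dependent gossip improves on the coefficient $\sigma^2\tau$ that worst-case contraction gives.

**Techniques.** Our potential is the dual form of entropy-regularized optimal transport (Cuturi, 2013). Exponential potentials are standard in load balancing (Peres et al., 2015), and a logarithmic price for selection is familiar from adaptive data analysis (Russo and Zou, 2016). We use the Gaussian linearization of Hsu et al. (2012), and we pass from consensus error to convergence rates as Koloskova et al. (2020) do. Our lower bound combines the piecewise quadratic losses of Woodworth et al. (2020) and Glasgow et al. (2022) with a gossip rule that rectifies noise, like a Brownian ratchet (Reimann, 2002).

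## 4 Convergence Results under Data-Dependent Gossip

### 4.1 Main Theorems

**Theorem 1.** *Consider the update (1). Suppose that Assumptions 1–5 hold, and let*
$$\Gamma=\sigma^2(K+1)+\nu^2\tau\log n .$$

***Convex Case:** Under Assumption 7, there is a stepsize for which $\frac1{R+1}\sum_{r=0}^R(\mathbb Ef(\bar x^{(r)})-f^\star)$ is*
$$\mathcal O\left(\sqrt{\frac{r_0\sigma^2}{nR}}+\left((\Gamma+\tau^2\zeta_\star^2)\frac{Lr_0^2}{R^2}\right)^{1/3}+\frac{L\tau r_0}{R}\right).$$

***Non-convex Case:** Under Assumption 6, there is a stepsize for which $\frac1{R+1}\sum_{r=0}^R\mathbb E\|\nabla f(\bar x^{(r)})\|^2$ is*
$$\mathcal O\left(\sqrt{\frac{L\sigma^2F_0}{nR}}+\left((\Gamma+\tau^2\zeta^2)\frac{L^2F_0^2}{R^2}\right)^{1/3}+\frac{L\tau F_0}{R}\right).$$

*Both bounds also hold with $\Gamma=\sigma^2\tau$, and, for every integer $\Lambda\ge2$, with*
$$\Gamma=\Lambda\sigma^2\Big(K+1+\frac\tau n\Big)+\nu^2\tau\,\frac{\log n}{\log\Lambda}.\tag{2}$$

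When the losses are convex and share a minimizer, Assumption 3 is not needed.

**Theorem 2.** *Suppose that Assumptions 1, 2, 4, 5 and 7 hold with $\zeta_\star=0$. For every $\eta\le\frac1{4L}$,*
$$\frac1{n(R+1)}\sum_{r=0}^R\sum_{i=1}^n\mathbb E\big[f_i(x_i^{(r)})-f_i(x^\star)\big]\le\frac{r_0}{\eta(R+1)}+\eta\Big(\frac{2\sigma^2}n+16\nu^2\log n\Big)+\eta^2L\sigma^2(8K+1).$$
*With a tuned stepsize, the right-hand side is*
$$\mathcal O\left(\sqrt{\Big(\frac{\sigma^2}n+\nu^2\log n\Big)\frac{r_0}R}+\left(\frac{\sigma^2(K+1)Lr_0^2}{R^2}\right)^{1/3}+\frac{Lr_0}R\right).$$
*If all $f_i$ are equal, the same bounds hold for $\frac1{R+1}\sum_{r=0}^R(\mathbb Ef(\bar x^{(r)})-f^\star)$.*

The next theorem shows that the terms containing $\nu$ are necessary. A *ring of cliques* has the mixing matrix $W_m\otimes J_{n/m}$. Here $m\ge4$ divides $n$, $W_m$ is the ring on $m$ nodes with weights $\frac13$, and $J_{n/m}$ averages $n/m$ nodes. The case $m=n$ is the ordinary ring.

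**Theorem 3.** *Let $W$ be a ring of cliques, or a square torus or hypercube with Metropolis weights. Let $p=p(W)$ and $\varepsilon\in(0,\frac12]$. There is a rule that gives each edge the weight $W_{ij}$ or $(1-\varepsilon)W_{ij}$, depending only on the two vectors exchanged over that edge, with the following property.*

*For all $L,F_0,\nu>0$ and $R\ge2$, there is a convex $L$-smooth loss $f=f_1=\dots=f_n$ with Gaussian noise of variance $\nu^2$ such that, for every $\eta>0$,*
$$\frac1{R+1}\sum_{r=0}^R\mathbb E\|\nabla f(\bar x^{(r)})\|^2\gtrsim\min\left\{LF_0,\ \varepsilon^2\nu^2p,\ \Big(\frac{\varepsilon^2\nu^2}{p}\cdot\frac{L^2F_0^2}{R^2}\Big)^{1/3}\right\}.$$
*If $r_0$ is prescribed instead of $F_0$, there is such a loss with*
$$\frac1{R+1}\sum_{r=0}^R\big(\mathbb Ef(\bar x^{(r)})-f^\star\big)\gtrsim\min\left\{Lr_0,\ \frac{\varepsilon^2\nu^2p}L,\ \Big(\frac{\varepsilon^2\nu^2}{p}\cdot\frac{Lr_0^2}{R^2}\Big)^{1/3}\right\}.$$

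For large $R$, the last entry of each minimum is the smallest. By Lemma 1, the rule satisfies our assumptions with $K=2\kappa(W)+1$ and $\tau=\lceil4/p\rceil$.

### 4.2 Discussion

**The $\sigma^2(K+1)$ Term.** If $d_{\rm eff}\ge\tau\log n/(K+1)$, then $\Gamma\le2\sigma^2(K+1)$. The full-spectrum rate then holds for every data-dependent rule. The added $1$ costs only a constant on large graphs of bounded degree, where $K$ is bounded away from zero. The term $\sigma^2K$ is already necessary for periodic averaging, as is known from lower bounds for Local SGD (Glasgow et al., 2022). Appendix E includes the short argument in our setting.

**The $\nu^2\tau$ Term.** The rule in Theorem 3 changes every $1-\lambda_i$ by a factor between $1-\varepsilon$ and $1$. It nevertheless raises the noise coefficient of a ring from order $n$ to order $n^2$ when $d_{\rm eff}=1$. Hence the spectra of the mixing matrices alone cannot guarantee the rate of Proposition 1.

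Table 1 shows the resulting transient iterations. Its second row has the same orders as the bounds of Koloskova et al. (2020), which are therefore exact for data-dependent weights.

*Table 1. Worst-case number of rounds until $\sqrt{L\sigma^2F_0/(nR)}$ dominates, in the non-convex case with $\zeta=0$. Data-dependent weights are those of Lemma 1. We treat $L$, $F_0$, $\sigma$ and $c\in(0,1)$ as constants. See Appendix G.*

| | Ring | Torus | Hypercube |
|---|---|---|---|
| Fixed weights (Proposition 1) | $\mathcal O(n^5)$ | $\mathcal O(n^3\log^2n)$ | $\mathcal O(n^3)$ |
| Data-dependent, $d_{\rm eff}=1$ | $\Theta(n^7)$ | $\Theta(n^5)$ | $\Theta(n^3\log^2n)$ |
| Data-dependent, $d_{\rm eff}\le n^{1-c}$ | $\Theta(n^7/d_{\rm eff}^2)$ | $\Theta(n^5/d_{\rm eff}^2)$ | – |
| $d_{\rm eff}$ sufficient to recover the first row | $n\log n$ | $n$ | $\log^2n$ |

High dimension helps only because one matrix is applied to all coordinates. If each coordinate may choose its own weights, then $d_{\rm eff}$ copies of our example give Theorem 3 with $\sigma^2$ in place of $\nu^2$.

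**Rates without a Spectral Gap.** Theorem 2 gives linear speedup in the leading term whenever $d_{\rm eff}\ge n\log n$, and it allows stepsizes up to $1/(4L)$. Its term $\nu\sqrt{r_0/R}$ is necessary. To see this, take $R$ large and apply Theorem 3 to a ring of cliques with $m^2\asymp\nu\sqrt{R/r_0}/L$ and $n\ge m^2$. Then $K=\mathcal O(1)$, but the error is $\Omega(\nu\sqrt{r_0/R})$ however large $n$ is.

**Limitations.** Our upper and lower bounds on the noise coefficient can differ by a factor of up to $\log n$. The form (2) removes this factor when $\nu^2\tau$ exceeds $\sigma^2(K+1+\tau/n)$ by a power of $n$. Assumption 5 is also stronger than bounded variance. Appendix F shows that, in our key lemma, the logarithm cannot be removed in general and a bound on the covariance does not suffice.

## 5 Proof Sketch

**Key Lemma.** The noise accumulated by round $t$ is $Y^{(t)}=\sum_{s<t}Z^{(s)}\Phi_{s,t}$. Define
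$$y_t=\frac1n\mathbb E\|Y^{(t)}\|_F^2,\qquad q_t=\frac1n\sum_{s<t}\mathbb E\|\Phi_{s,t}\|_F^2 .$$
If the matrices are independent of the samples, all cross terms vanish and $y_t\le\sigma^2q_t$. This is the mechanism behind Proposition 1. Under Assumption 1, every factor of $\Phi_{s,t}$ may depend on $Z^{(s)}$, so the cross terms remain.

**Lemma 2** (Decoupling)**.** *Suppose that Assumptions 1 and 5 hold. Let $T\ge1$, $0\le t\le T$, $\delta\in(0,1]$ and $Q=\frac14+\frac1T\sum_{s<t}q_s$.*

*(a) We have*
$$y_t\le\sigma^2q_t+\delta\sigma^2Q+\frac{16\nu^2T\log n}\delta .$$

*(b) For every integer $2\le\Lambda\le T$,*
$$y_t\le\sigma^2q_t+\frac{\Lambda\sigma^2Q+48\nu^2T\log n}{\log\Lambda}.$$

*(c) If the noise is conditionally Gaussian with total variance exactly $\sigma^2$, then*
$$\sigma^2q_t\le y_t+\delta\Big(\frac{\sigma^2}4+\frac1{2T}\sum_{s<t}y_s\Big)+\frac{8\nu^2T\log n}\delta .$$

In the setting of (c), $\sigma^2q_t$ is exactly the value that $y_t$ would take if the recorded matrices were replayed on fresh noise. Parts (a) and (c) therefore show that, in high dimension, looking at the noise can neither increase nor decrease its accumulation by much.

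**Proof Sketch.** We compare two Gram matrices through their difference
$$A_t=(Y^{(t)})^\top Y^{(t)}-\sigma^2S_t,\qquad S_t=\sum_{s<t}\Phi_{s,t}^\top\Phi_{s,t}.\tag{3}$$
Our target is $\frac1n\mathbb E\operatorname{tr}A_t=y_t-\sigma^2q_t$. The argument has three steps.

1. Gossip maps $A$ to $W^\top AW$, which averages the $n^2$ entries of $A$. A soft maximum of the entries cannot increase under this map, however $W$ was chosen.
2. New noise enters an entry through inner products such as $\langle z_i,x_j\rangle$. These fluctuate on the scale $\nu\|x_j\|$, rather than $\sigma\|x_j\|$.
3. A soft maximum at temperature $\theta$ controls the average diagonal entry up to $\theta\log n$.

We also minimize the soft maximum over row and column shifts. The fluctuations in step 2 then depend only on the differences $x_i-x_j$. This lets us apply the same potential to the parameters themselves, which gives Theorem 2. Part (b) combines many temperatures, so that $\log n$ is paid once for $\log\Lambda$ scales. Theorem 1 follows by applying Lemma 2 to the last $\tau$ rounds and Assumption 3 to everything older.

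## 6 Conclusion

We analyzed Decentralized SGD when the mixing matrices depend on the data. The eigenvalue sum multiplies the total variance of the noise, while the inverse spectral gap multiplies only its largest directional variance. The full-spectrum rate is therefore robust for high-dimensional noise and fragile for low-dimensional noise. Matrices that are not doubly stochastic, and the exact logarithmic factor when the two terms are comparable, remain open.

## References

- Alghunaim, S. A., Cai, H., and Sayed, A. H. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.
- Alistarh, D., De Sa, C., and Konstantinov, N. The convergence of stochastic gradient descent in asynchronous shared memory. *PODC*, 2018.
- Cuturi, M. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.
- Dandi, Y., Koloskova, A., Jaggi, M., and Stich, S. U. Data-heterogeneity-aware mixing for decentralized learning. arXiv:2204.06477, 2022.
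- Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.
- He, L., Karimireddy, S. P., and Jaggi, M. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545, 2022.
- Hsu, D., Kakade, S., and Zhang, T. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
- Jadbabaie, A. and Olshevsky, A. Scaling laws for consensus protocols subject to noise. *IEEE Trans. Autom. Control*, 2019.
- Kamp, M., et al. Efficient decentralized deep learning by dynamic model averaging. *ECML PKDD*, 2018.
- Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. U. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- Lian, X., et al. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.
- Lobel, I., Ozdaglar, A., and Feijer, D. Distributed multi-agent optimization with state-dependent communication. *Math. Program.*, 2011.
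- Luo, Q., Lin, J., Zhuo, Y., and Qian, X. Hop: Heterogeneity-aware decentralized training. *ASPLOS*, 2019.
- Neglia, G., Xu, C., Towsley, D., and Calbi, G. Decentralized gradient methods: Does topology matter? *AISTATS*, 2020.
- Peres, Y., Talwar, K., and Wieder, U. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Struct. Algorithms*, 2015.
- Reimann, P. Brownian motors: Noisy transport far from equilibrium. *Phys. Rep.*, 2002.
- Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- Takezawa, Y., Koloskova, A., and Stich, S. U. Improved convergence analysis of topology dependence in Decentralized SGD. *ICML*, 2026. arXiv:2606.09154.
- Tyurin, A. and Richtárik, P. On the optimal time complexities in decentralized stochastic asynchronous optimization. *NeurIPS*, 2024.
- Verma, A., Vasconcelos, M., Mitra, U., and Touri, B. Maximal dissent: A state-dependent way to agree in distributed convex optimization. *IEEE Trans. Control Netw. Syst.*, 2023.
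- Versini, L., Mangold, P., and Dieuleveut, A. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.
- Vogels, T., Hendrikx, H., and Jaggi, M. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.
- Woodworth, B., et al. Is local SGD better than minibatch SGD? *ICML*, 2020.
- Xiao, L., Boyd, S., and Kim, S.-J. Distributed average consensus with least-mean-square deviation. *J. Parallel Distrib. Comput.*, 2007.

## Appendix A. Useful Lemmas

Every doubly stochastic matrix $\Phi$ satisfies
$$\|\Phi\|_{\rm op}\le1,\qquad \Phi-J=\Phi(I-J)=(I-J)\Phi,\qquad\|\Phi\|_F^2=\|\Phi-J\|_F^2+1 .$$
We use these facts freely. Assumptions 4 and 5 ensure that all iterates have finite second moments.

**Proof of Lemma 1.** We have $\Phi_{s,s+t}-J=\prod_{k=s}^{s+t-1}(W^{(k)}-J)$. Let $h_k(t)$ be the sum of the $2t$-th powers of the singular values of $W^{(k)}-J$. Hölder's inequality for Schatten norms and the AM–GM inequality give
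$$\|\Phi_{s,s+t}-J\|_F^2\le\prod_{k=s}^{s+t-1}h_k(t)^{1/t}\le\frac1t\sum_{k=s}^{s+t-1}h_k(t).$$
Each $k$ lies in at most $t$ windows of length $t$, and $\sum_{t\ge1}h_k(t)=n\kappa(W^{(k)})$. Hence $\sum_{r\le R}K^{(r)}\le\sum_{k<R}\mathbb E\,\kappa(W^{(k)})$, which proves the first claim. The second follows from $(1-p)^{\lceil2/p\rceil}\le\frac14$.

Operations 1 and 2 multiply $W-J$ by matrices of norm at most one, so no singular value increases. Operation 3 gives a matrix $\tilde W$ with $\frac12(I-W)\preceq I-\tilde W\preceq I-W$. The ordered eigenvalues then satisfy $1-\tilde\lambda_i\ge\frac12(1-\lambda_i)$ and $1+\tilde\lambda_i\ge1+\lambda_i$. Thus $1-\tilde\lambda_i^2\ge\frac12(1-\lambda_i^2)$, which gives $p(\tilde W)\ge p(W)/2$ and $\kappa(\tilde W)\le2\kappa(W)+1$. ∎

For $A\in\mathbb R^{n\times n}$ and $\theta>0$, define the potential
$$V_\theta(A)=\inf_{a\in\mathbb R^n}\left\{\frac2n\sum_ia_i+\theta\log\Big(\frac1{n^2}\sum_{i,j}e^{(A_{ij}-a_i-a_j)/\theta}\Big)\right\}.$$
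Below, $\le$ between matrices is meant entrywise, and $b\oplus b$ is the matrix with entries $b_i+b_j$.

**Lemma 3.** *The potential has the following properties.*

1. *$V_\theta(A)\ge\frac1{n^2}\mathbf 1^\top A\mathbf 1$, $\;V_\theta(A)\ge\frac1n\operatorname{tr}A-\theta\log n$, and $V_\theta(0)=0$.*
2. *$V_\theta$ is entrywise nondecreasing, and $V_\theta(A+b\oplus b)=V_\theta(A)+\frac2n\sum_ib_i$.*
3. *$V_\theta(A)$ is nonincreasing in $\theta$, and $V_\theta(\beta A)=\beta V_{\theta/\beta}(A)$ for $\beta>0$. In particular, $V_\theta(\beta A)\le\beta V_\theta(A)$ for $\beta\in[0,1]$.*
4. *$V_\theta(W^\top AW)\le V_\theta(A)$ for every doubly stochastic $W$.*
5. *Let $A$ be $\mathcal F_r$-measurable, and let $D$ be an integrable random matrix with $\mathbb E_re^{D_{ij}/\theta}\le1$ for all $i,j$. Then $\mathbb E_rV_\theta(A+D)\le V_\theta(A)$.*

*Proof.* (1) Jensen's inequality over all entries gives the first bound. For the second, discard the off-diagonal terms and apply Jensen's inequality to the $n$ diagonal terms. Taking $a=0$ then shows $V_\theta(0)=0$.

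(2) Monotonicity is clear. For the identity, replace $a$ by $a+b$.

(3) The first claim is the power mean inequality. For the second, replace $a$ by $\beta a$.

(4) Given $a$, put $a'=W^\top a$, which has the same sum as $a$. Since the columns of $W$ sum to one,
$$(W^\top AW)_{ij}-a_i'-a_j'=\sum_{k,l}W_{ki}W_{lj}(A_{kl}-a_k-a_l)$$
is a convex combination. Apply Jensen's inequality to the exponential and sum over $i,j$. Since the rows of $W$ sum to one, the result is at most $\sum_{k,l}e^{(A_{kl}-a_k-a_l)/\theta}$.

(5) Fix $a\in\mathbb Q^n$. Bound $V_\theta(A+D)$ by the expression in braces at $a$, and move $\mathbb E_r$ inside the logarithm by concavity. The result is at most the same expression for $A$. Take the infimum over $a\in\mathbb Q^n$. ∎

**Lemma 4.** *Let $z_1,\dots,z_n$ be independent and satisfy the bounds in Assumption 5. For $v,w\in\mathbb R^d$ and any $i,j$, put*
$$D=\langle v,z_i\rangle+\langle w,z_j\rangle+\langle z_i,z_j\rangle-\sigma^2\mathbb 1_{i=j}.$$
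*If $\theta\ge4\nu^2$, then*
$$\theta\log\mathbb Ee^{D/\theta}\le\frac{2\nu^2}\theta\big(\|v\|^2+\|w\|^2+\sigma^2\big).$$
*If the $z_i$ are Gaussian with total variance exactly $\sigma^2$, the same bound holds for $-D$.*

*Proof.* Let $z$ be one of the vectors. Work in an eigenbasis of its matrix $\Sigma$, with eigenvalues $\mu_k$, and let $g$ be an independent standard Gaussian vector. For $0\le t\le1/(4\nu^2)$ we have $e^{t\|z\|^2}=\mathbb E_ge^{\sqrt{2t}\langle g,z\rangle}$. Applying Assumption 5 and then integrating over $g$ gives, for every $h\in\mathbb R^d$,
$$\log\mathbb Ee^{\langle h,z\rangle+t\|z\|^2}\le\sum_k\left(-\frac12\log(1-2t\mu_k)+\frac{\mu_kh_k^2}{2(1-2t\mu_k)}\right)\le t\sigma^2+2t^2\nu^2\sigma^2+\nu^2\|h\|^2.\tag{4}$$
Here we used $-\log(1-x)\le x+x^2$ for $x\le\frac12$. For Gaussian $z$ with covariance $\Sigma$ and $\operatorname{tr}\Sigma=\sigma^2$, the first relation is an equality that also holds for $t<0$. In that case (4) holds for negative $t$ as well.

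If $i=j$, use (4) with $t=1/\theta$ and $h=(v+w)/\theta$. For $-D$, change both signs.

If $i\ne j$, first integrate over $z_j$:
$$\mathbb E\big[e^{\pm\langle w+z_i,z_j\rangle/\theta}\,\big|\,z_i\big]\le e^{\nu^2(\|w\|^2+\|z_i\|^2)/\theta^2}.$$
Then (4) with $t=\nu^2/\theta^2$ and $h=\pm v/\theta$ gives $\log\mathbb Ee^{\pm D/\theta}\le\nu^2(\|v\|^2+\|w\|^2+2\sigma^2)/\theta^2$. ∎

**Lemma 5** (One round)**.** *Suppose that Assumptions 1 and 5 hold. Let $u\in(0,1]$ and $\theta=8\nu^2/u$. Let $X\in\mathbb R^{d\times n}$ and $S\in\mathbb R^{n\times n}$ be $\mathcal F_r$-measurable and square integrable, and put*
$$X_+=(X+Z^{(r)})W^{(r)},\qquad S_+=(W^{(r)})^\top(S+I)W^{(r)}.$$
*Then*
$$\mathbb E_rV_\theta(X_+^\top X_+-\sigma^2S_+)\le V_\theta\big((1-u)X^\top X-\sigma^2S\big)+u\Big(\frac1n\|X\|_F^2+\frac{\sigma^2}4\Big).$$

*Proof.* Lemma 3(4) holds for every realization of $W^{(r)}$, so we may take $W^{(r)}=I$. Let $x_i$ and $z_i$ be the columns of $X$ and $Z^{(r)}$. Put $b_i=\langle x_i,z_i\rangle$ and
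$$D_{ij}=\langle x_j-x_i,z_i\rangle+\langle x_i-x_j,z_j\rangle+\langle z_i,z_j\rangle-\sigma^2\mathbb 1_{i=j},\qquad E_{ij}=\frac u2\|x_i-x_j\|^2+\frac u4\sigma^2 .$$
Then
$$X_+^\top X_+-\sigma^2S_+=(X^\top X+E-\sigma^2S)+(D-E)+b\oplus b .$$
Lemma 4 gives $\mathbb E_re^{(D_{ij}-E_{ij})/\theta}\le1$, and $\mathbb E_rb=0$. By Lemma 3(2) and 3(5), the conditional expectation of the potential is at most $V_\theta(X^\top X+E-\sigma^2S)$. Finally,
$$\langle x_i,x_j\rangle+E_{ij}=(1-u)\langle x_i,x_j\rangle+\frac u2\big(\|x_i\|^2+\|x_j\|^2\big)+\frac u4\sigma^2,$$
so Lemma 3(2) completes the proof. ∎

## Appendix B. Proof of Lemma 2

The matrices $Y^{(t)}$ and $S_t$ in (3) follow the recursions of Lemma 5, and $A_0=0$. Since $S_t\ge0$ entrywise, we have $(1-u)(Y^{(t)})^\top Y^{(t)}-\sigma^2S_t\le(1-u)A_t$. Hence, for $\theta=8\nu^2/u$,
$$\mathbb EV_\theta(A_{t+1})\le\mathbb EV_\theta\big((1-u)A_t\big)+u\Big(y_t+\frac{\sigma^2}4\Big).\tag{5}$$
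Moreover, for every $\theta>0$,
$$0\le y_t-\mathbb EV_\theta(A_t)\le\sigma^2q_t+\theta\log n.\tag{6}$$
The upper bound is Lemma 3(1). The lower bound follows from Lemma 3(2), because $(A_t)_{ij}$ is at most the mean of the squared norms of columns $i$ and $j$ of $Y^{(t)}$.

**Part (a).** Take $u=\delta/T$. By (5), Lemma 3(3) and (6),
$$\mathbb EV_\theta(A_{s+1})\le\mathbb EV_\theta(A_s)+u\sigma^2\Big(q_s+\frac14\Big)+8\nu^2\log n .$$
Summing over $s<t$ gives $\mathbb EV_\theta(A_t)\le\delta\sigma^2Q+8\nu^2T\log n$. Now apply (6) with $\theta=8\nu^2T/\delta$.

**Part (b).** For integers $k\ge1$, let $U_k(t)=\mathbb EV_{8\nu^2(k+1)}(A_t)$. Use (5) with $u=1/(k+1)$. Since $(k+1)^2/k\ge k+2$, Lemma 3(3) gives
$$\frac{U_k(s+1)}k\le\frac{U_{k+1}(s)}{k+1}+\Big(\frac1k-\frac1{k+1}\Big)\Big(y_s+\frac{\sigma^2}4\Big).$$
Let $k_0=\lceil T/\Lambda\rceil$, $k_1=\Lambda k_0\le2T$ and $\Psi_s=\sum_{k=k_0}^{k_1-1}U_k(s)/k$. The sum over $k$ telescopes:
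$$\Psi_{s+1}\le\Psi_s+\frac{y_s-U_{k_0}(s)}{k_0}-\frac{y_s-U_{k_1}(s)}{k_1}+\frac{\sigma^2}{4k_0}.$$
By (6), $0\le y_s-U_k(s)\le\sigma^2q_s+16\nu^2k\log n$. Therefore
$$\Psi_{s+1}\le\Psi_s+\frac{\sigma^2(q_s+1/4)}{k_0}+16\nu^2\log n,$$
and so $\Psi_t\le\Lambda\sigma^2Q+16\nu^2T\log n$. The same consequence of (6) also gives
$$(y_t-\sigma^2q_t)\sum_{k=k_0}^{k_1-1}\frac1k\le\Psi_t+16\nu^2k_1\log n\le\Lambda\sigma^2Q+48\nu^2T\log n .$$
The harmonic sum is at least $\log\Lambda$, which proves (b).

**Part (c).** Take $u=\delta/T$ and $\theta=8\nu^2/u$, and follow $-A_s$. Let $x_i$ be the columns of $Y^{(s)}$. Before mixing, entry $(i,j)$ changes by $-D$, where $D$ is the variable of Lemma 4 with $v=x_j$ and $w=x_i$. By that lemma, subtracting $\frac u4(\|x_i\|^2+\|x_j\|^2+\sigma^2)$ from this change makes Lemma 3(5) applicable. Together with Lemma 3(2) and 3(4), this gives
$$\mathbb EV_\theta(-A_{s+1})\le\mathbb EV_\theta(-A_s)+\frac u2y_s+\frac u4\sigma^2 .$$
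Sum over $s<t$ and use $\sigma^2q_t-y_t\le\mathbb EV_\theta(-A_t)+\theta\log n$, which follows from Lemma 3(1). ∎

## Appendix C. Proof of Theorem 1

Define
$$\Xi^{(r)}=\frac1n\mathbb E\|X^{(r)}(I-J)\|_F^2,\qquad H^{(r)}=\frac1n\mathbb E\|\nabla F(X^{(r)})(I-J)\|_F^2 .$$
Let $\bar\Xi$ and $\bar H$ be their averages over $r=0,\dots,R$.

**Lemma 6.** *Under Assumptions 1–5, for each choice of $\Gamma$ in Theorem 1,*
$$\bar\Xi\le8\eta^2\tau^2\bar H+\mathcal O\big(\eta^2(\Gamma+\sigma^2\tau/n)\big).$$

*Proof.* For $r\ge1$, let $r'=\max\{r-\tau,0\}$. Unrolling (1) gives
$$X^{(r)}(I-J)=X^{(r')}(\Phi_{r',r}-J)-\eta\sum_{s=r'}^{r-1}\nabla F(X^{(s)})(I-J)\Phi_{s,r}-\eta\sum_{s=r'}^{r-1}Z^{(s)}\Phi_{s,r}(I-J).$$
The first term is zero if $r'=0$. Otherwise it is controlled by Assumption 3. Let $N_r=\frac1n\mathbb E\|\sum_{s=r'}^{r-1}Z^{(s)}\Phi_{s,r}\|_F^2$, with $N_0=0$. Using $\|a+b+c\|^2\le2\|a\|^2+4\|b\|^2+4\|c\|^2$, we obtain
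$$\Xi^{(r)}\le\frac12\Xi^{(r')}+4\eta^2\tau\sum_{s=r'}^{r-1}H^{(s)}+4\eta^2N_r .$$
Each $s$ belongs to at most $\tau$ windows, and $\Xi^{(0)}=0$. Averaging over $r$ therefore gives $\bar\Xi\le8\eta^2\tau^2\bar H+8\eta^2\bar N$, where $\bar N$ is the average of the $N_r$.

To bound $N_r$, apply Lemma 2 to the process started at round $r'$, with $T=\tau$ and $t=r-r'$. For this process, $q_s\le K^{(r'+s)}+\tau/n$. Hence the averages over $r$ of $q_t$ and of $Q$ are both at most $K+1+\tau/n$. Part (a) with $\delta=1$ now gives the first choice of $\Gamma$, and part (b) gives (2) for $\Lambda\le\tau$.

Finally, mixing does not increase the Frobenius norm, so $y_{t+1}\le y_t+\sigma^2$ and $N_r\le\sigma^2\tau$. This covers $\Gamma=\sigma^2\tau$, and also (2) for $\Lambda>\tau$. ∎

We use the following standard tuning of the stepsize. With $\eta=\min\{1/h,\ (a/(bR))^{1/2},\ (a/(eR))^{1/3}\}$,
$$\frac a{\eta R}+b\eta+e\eta^2\le2\sqrt{\frac{ab}R}+2\Big(\frac{ea^2}{R^2}\Big)^{1/3}+\frac{ah}R.\tag{7}$$

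Let $\eta\le1/(20L\tau)$. Since every $W^{(r)}$ is doubly stochastic,
$$\bar x^{(r+1)}=\bar x^{(r)}-\eta\bar g-\eta\bar z,\qquad\bar g=\frac1n\sum_i\nabla f_i(x_i^{(r)}),$$
where $\bar z$ is the average noise. Here $\mathbb E_r\bar z=0$, $\mathbb E_r\|\bar z\|^2\le\sigma^2/n$ and $\mathbb E\|\bar g-\nabla f(\bar x^{(r)})\|^2\le L^2\Xi^{(r)}$.

### C.1 Convex Case

Let $\Delta^{(r)}=\mathbb Ef(\bar x^{(r)})-f^\star$, with average $\bar\Delta$. Convexity and smoothness give
$$\mathbb E\langle\bar g,\bar x^{(r)}-x^\star\rangle\ge\Delta^{(r)}-\frac L2\Xi^{(r)},\qquad\mathbb E\|\bar g\|^2\le2L^2\Xi^{(r)}+4L\Delta^{(r)},$$
$$H^{(r)}\le3L^2\Xi^{(r)}+6L\Delta^{(r)}+3\zeta_\star^2 .$$
Expanding $\mathbb E\|\bar x^{(r+1)}-x^\star\|^2$ with the first two bounds and summing over $r$ yields
$$\bar\Delta\le\frac{r_0}{\eta(R+1)}+\frac{\eta\sigma^2}n+\frac32L\bar\Xi .$$
The third bound and Lemma 6 yield
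$$\bar\Xi\le\frac{\bar\Delta}{4L}+\mathcal O\big(\eta^2(\Gamma+\tau^2\zeta_\star^2+\sigma^2\tau/n)\big).$$
Since $\eta L\tau\le1$, we obtain
$$\bar\Delta\lesssim\frac{r_0}{\eta R}+\frac{\eta\sigma^2}n+\eta^2L(\Gamma+\tau^2\zeta_\star^2).$$
Apply (7) with $h=20L\tau$.

### C.2 Non-convex Case

Smoothness and $\eta\le1/L$ give
$$\mathbb Ef(\bar x^{(r+1)})\le\mathbb Ef(\bar x^{(r)})-\frac\eta2\mathbb E\|\nabla f(\bar x^{(r)})\|^2+\frac{\eta L^2}2\Xi^{(r)}+\frac{\eta^2L\sigma^2}{2n}.$$
We also have $H^{(r)}\le2L^2\Xi^{(r)}+2\zeta^2$, so Lemma 6 gives $\bar\Xi\lesssim\eta^2(\Gamma+\tau^2\zeta^2+\sigma^2\tau/n)$. Therefore
$$\frac1{R+1}\sum_{r=0}^R\mathbb E\|\nabla f(\bar x^{(r)})\|^2\lesssim\frac{F_0}{\eta R}+\frac{\eta L\sigma^2}n+\eta^2L^2(\Gamma+\tau^2\zeta^2).$$
Apply (7) with $h=20L\tau$. ∎

## Appendix D. Proof of Theorem 2

Translate so that $x^\star=0$. Put $u=4\eta L\le1$, $\beta=(1-u)^2$ and $\theta=8\eta^2\nu^2/u$. In this section, define
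$$S_0=0,\qquad S_{r+1}=(W^{(r)})^\top(\beta S_r+I)W^{(r)},\qquad A_r=(X^{(r)})^\top X^{(r)}-\eta^2\sigma^2S_r .$$
Fix a round $r$ and drop its superscript. Let $g_i=\nabla f_i(x_i)$, $x_i'=x_i-\eta g_i$ and $e_i=\langle g_i,x_i\rangle$. Write $\bar e_r=\frac1n\sum_ie_i$ and $\rho_r=\frac1n\|X^{(r)}\|_F^2$. Since $\nabla f_i(0)=0$, convexity and smoothness give
$$e_i\ge f_i(x_i)-f_i(0),\qquad\|g_i\|^2\le Le_i .$$

**Gradient step.** We have
$$\langle x_i',x_j'\rangle=\langle x_i,x_j\rangle-\eta(e_i+e_j)+\eta\langle g_i-g_j,x_i-x_j\rangle+\eta^2\langle g_i,g_j\rangle .$$
Young's inequality gives $\langle g_i-g_j,x_i-x_j\rangle\le\frac14(e_i+e_j)+2L\|x_i-x_j\|^2$ and $\eta\langle g_i,g_j\rangle\le\frac18(e_i+e_j)$. Hence, for all $i,j$,
$$\langle x_i',x_j'\rangle\le(1-u)\langle x_i,x_j\rangle+\frac u2\big(\|x_i\|^2+\|x_j\|^2\big)-\frac\eta2(e_i+e_j).\tag{8}$$
In particular, $\frac1n\|X'\|_F^2\le\rho_r-\eta\bar e_r$.

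**Noise and gossip.** Apply Lemma 5 to $X'$ and $\beta S_r$ with the noise $-\eta Z^{(r)}$, whose parameters are $\eta\sigma$ and $\eta\nu$. Using (8) and Lemma 3(2)–(3),
$$\begin{aligned}\mathbb E_rV_\theta(A_{r+1})&\le V_\theta(\beta A_r)+(1-u)(u\rho_r-\eta\bar e_r)+u\Big(\rho_r-\eta\bar e_r+\frac{\eta^2\sigma^2}4\Big)\\&\le V_\theta(A_r)+(1-\beta)\big(\rho_r-V_\theta(A_r)\big)-\eta\bar e_r+\eta^3L\sigma^2 .\end{aligned}$$
By Lemma 3(1), $\rho_r-V_\theta(A_r)\le\theta\log n+\frac{\eta^2\sigma^2}n\operatorname{tr}S_r$. Also,
$$\operatorname{tr}S_r=\sum_{s<r}\beta^{r-1-s}\big(\|\Phi_{s,r}-J\|_F^2+1\big),\qquad1-\beta\le2u .$$
Therefore
$$\mathbb EV_\theta(A_{r+1})\le\mathbb EV_\theta(A_r)-\eta\,\mathbb E\bar e_r+\eta^2\Big(\frac{\sigma^2}n+16\nu^2\log n\Big)+\eta^3L\sigma^2\big(8K^{(r)}+1\big).$$

**Summation.** All entries of $A_0$ equal $r_0$, so $V_\theta(A_0)=r_0$. Since $\mathbf 1^\top S_{R+1}\mathbf 1\le n(R+1)$, Lemma 3(1) gives $V_\theta(A_{R+1})\ge-\eta^2\sigma^2(R+1)/n$. Summing over $r=0,\dots,R$ and dividing by $\eta(R+1)$ proves the first bound. The tuned rate follows from (7), and the last claim follows from Jensen's inequality. ∎

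## Appendix E. Proof of Theorem 3

### E.1 A Slowly Varying Test Vector

Each of the graphs has a vector $\phi\in[-1,1]^n$ with
$$\|(I-W)\phi\|_\infty\lesssim p,\qquad\frac1n\sum_{i<j}W_{ij}|\phi_i-\phi_j|\gtrsim\sqrt p.\tag{9}$$

For a ring of $m$ cliques or an $m\times m$ torus, $p\asymp m^{-2}$. Let $\phi=\cos(2\pi k/m)$ on the $k$-th clique or row. This is an eigenvector of $I-W$ with eigenvalue $\mathcal O(m^{-2})$. Its total variation around the cycle is at least $2$, so the second quantity in (9) is at least $2/(5m)$.

For the hypercube $\{\pm1\}^D$, the weights are $1/(D+1)$ and $p\asymp1/D$. At the vertex $\omega$, let $t=\sum_k\omega_k/\sqrt D$ and $\phi=\tanh t$. Flipping coordinate $k$ changes $t$ by $-2\omega_k/\sqrt D$. Taylor's theorem gives
$$|(I-W)\phi|\le\frac{2|t\tanh'(t)|+2\|\tanh''\|_\infty}{D+1}\le\frac4{D+1}.$$
By Chebyshev's inequality, $|t|\le2$ on at least three quarters of the vertices. At such a vertex, $\phi$ changes by at least $2\tanh'(4)/\sqrt D$ along every edge. This proves (9).

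### E.2 The Instance

On $\mathbb R^2$, let
$$f(v,w)=g(v)+\frac\alpha2w^2,\qquad g(0)=0,\qquad g'(v)=\frac L2v+\frac L4|v|,$$
where $\alpha\in(0,L]$ is chosen below. This function is convex and $L$-smooth, with $\frac L4|v|\le|g'(v)|\le L|v|$ and $g(v)\ge\frac L8v^2$. The noise is $\mathcal N(0,\nu^2)$ in the coordinate $v$, and all nodes start at $(0,w_0)$.

Let $\hat v_i$ be the first coordinate of node $i$ after its stochastic gradient step. The gossip rule gives the edge $\{i,j\}$ the weight
$$(1-\varepsilon)W_{ij}\ \text{ if }(\phi_i-\phi_j)(\hat v_i-\hat v_j)>0,\qquad W_{ij}\ \text{ otherwise}.$$
The diagonal is adjusted so that rows sum to one. Let $v^{(r)}\in\mathbb R^n$ collect the first coordinates of the nodes, with mean $\bar v^{(r)}$, and define
$$P_r=\frac1n\mathbb E\,\phi^\top v^{(r)},\qquad m_r=\frac1n\sum_i\mathbb E|v_i^{(r)}|,\qquad b_r=\mathbb E\bar v^{(r)}.$$
Let $T=\lfloor R/2\rfloor\ge R/3$, $M=\sum_{r\le T}m_r$ and $B=\sum_{r\le R}|b_r|$. In Steps 1 and 2 we assume $\eta LT\ge\frac16$.

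**Step 1: the rule drives the nodes apart.** Let $\psi=\frac\varepsilon2\phi+(1-\frac\varepsilon2)W\phi$. Using $\max\{s,0\}=(s+|s|)/2$ on each edge gives
$$\phi^\top v^{(r+1)}=\psi^\top\hat v+\frac\varepsilon2\sum_{i<j}W_{ij}|\phi_i-\phi_j|\,|\hat v_i-\hat v_j| .$$
Given $\mathcal F_r$, the difference $\hat v_i-\hat v_j$ is Gaussian with variance $2\eta^2\nu^2$, so its mean absolute value is at least $\eta\nu$. Also, $\|\psi\|_\infty\le1$ and $\|\psi-\phi\|_\infty\lesssim p$. By (9), there are absolute constants $c_1,c_2>0$ such that
$$P_{r+1}\ge P_r-(c_1p+\eta L)m_r+c_2\varepsilon\eta\nu\sqrt p .$$
Since $P_0=0$ and $P_t\le m_t$, for $t\le T$ we get
$$m_t+(c_1p+\eta L)M\ge c_2t\varepsilon\eta\nu\sqrt p .$$
Summing over $t=1,\dots,T$ and using $1\le6\eta LT$ gives
$$M\gtrsim\frac{T\varepsilon\eta\nu\sqrt p}{p+\eta L}.\tag{10}$$

**Step 2: the spread biases the average.** Gossip preserves the mean, so $b_{r+1}=b_r-\frac{\eta L}2b_r-\frac{\eta L}4m_r$. For $T<t\le2T$, this gives
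$$M\le\sum_{r<t}m_r=-2\sum_{r<t}b_r-\frac{4b_t}{\eta L}\le2B+\frac{4|b_t|}{\eta L}.$$
Averaging over these $t$ yields $M\le26B$. By Jensen's inequality and (10),
$$\frac1{R+1}\sum_{r=0}^R\mathbb E(\bar v^{(r)})^2\ge\Big(\frac B{R+1}\Big)^2\gtrsim\varepsilon^2\nu^2\min\Big\{\frac{\eta^2}p,\frac p{L^2}\Big\}.\tag{11}$$

**Step 3: every stepsize incurs the error.** Let $\mathcal E$ be the minimum in the first claim of the theorem. Choose $\alpha=\mathcal E/F_0$ and $w_0$ with $\frac\alpha2w_0^2=F_0$.

If $\eta\alpha R\le\frac12$, the second coordinate stays at least $|w_0|/2$ in absolute value. Then $\|\nabla f(\bar x^{(r)})\|^2\ge\alpha F_0/2=\mathcal E/2$ for all $r\le R$.

Otherwise $\eta>1/(2\alpha R)$, which implies $\eta LT\ge\frac16$. Then (11) bounds the average squared gradient from below by a constant times
$$\min\Big\{\frac{\varepsilon^2\nu^2L^2F_0^2}{p\,\mathcal E^2R^2},\ \varepsilon^2\nu^2p\Big\}\ge\mathcal E .$$

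For the second claim, let $\mathcal E$ be the corresponding minimum, and choose $\alpha=\mathcal E/r_0$ and $w_0^2=r_0$. In the first case the loss is at least $\alpha r_0/8=\mathcal E/8$. In the second case, (11) and $g(v)\ge\frac L8v^2$ bound the average loss from below by a constant times
$$\min\Big\{\frac{\varepsilon^2\nu^2Lr_0^2}{p\,\mathcal E^2R^2},\ \frac{\varepsilon^2\nu^2p}L\Big\}\ge\mathcal E.\qquad\blacksquare$$

### E.3 Periodic Averaging

The same instance recovers the known necessity of $\sigma^2K$. Let the nodes average exactly once every $\ell=2h$ rounds and not communicate otherwise. Then we can take $K=\tau=\ell$. For $s$ in the first half of a period,
$$m_s+m_{s+h}+\eta L\sum_{r=s}^{s+h-1}m_r\ge\eta\nu\sqrt{2h/\pi},$$
because the right-hand side is the mean absolute value of the noise added in between. Suppose $T\ge\ell$. Summing over all such $s$ in complete periods gives (10) with $\varepsilon=1$ and $p=1/\ell$. Steps 2 and 3 are unchanged. Using $\lfloor d_{\rm eff}\rfloor$ copies of the coordinate $v$ then gives the coefficient $\sigma^2\ell$, up to a constant.

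## Appendix F. Sharpness of Lemma 2

Take $f_i=0$, and in every round average each group of nodes whose parameters are identical after the gradient step. This changes no parameter, so $y_T=T\sigma^2$ when the noise has total variance $\sigma^2$.

Suppose that at most $N$ distinct parameters are possible in each of the first $T$ rounds, and that $n\ge TN$. Then every $\Phi_{s,t}$ has rank at most $N$ and operator norm at most one. Hence $q_t\le TN/n\le1$ for $t\le T$.

**The logarithm is needed.** Let the noise be uniform on $\{\pm\nu\}^d$. Assumption 5 holds with $\sigma^2=d\nu^2$, and we can take $N=(T+1)^d$. For large $n$, choose $d=\lfloor\log(n/T)/\log(T+1)\rfloor$. Then
$$y_T=\nu^2Td\asymp\nu^2T\,\frac{\log n}{\log(T+1)},\qquad\sigma^2(q_T+Q)\le\frac{3y_T}T .$$
Taking $T$ to be a large constant shows that $\log n$ in Lemma 2(a) cannot be replaced by $o(\log n)$, whatever the constants. For $T\ge2$, the example also matches Lemma 2(b) with $\Lambda=\lceil\sqrt T\rceil$, up to a constant.

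**A covariance bound is not enough.** Let the noise be uniform on the $2d$ signed coordinate vectors of length $\sigma$, and take $N=(2d)^T$ and $n=TN$. The covariance has norm $\sigma^2/d$, and $(\log n)/d\to0$ as $d\to\infty$ with $T$ fixed. If Lemma 2(a) held with $\nu^2=\sigma^2/d$, it would give $T\sigma^2=\mathcal O(\sigma^2)$, which is false for large $T$.

## Appendix G. Derivation of Transient Iterations

**Graph parameters.** In the first two cases below, $|k|$ is the distance of a nonzero frequency from zero modulo $m$.

- A ring of $m$ cliques has $n-m$ zero eigenvalues. Its other nontrivial eigenvalues satisfy $1-\lambda_k^2\gtrsim|k|^2/m^2$ for $k\in\mathbb Z_m$. Thus $\kappa=\mathcal O(m^2/n)$ and $1/p\asymp m^2$.
- The torus satisfies the same estimate for $k\in\mathbb Z_m^2$, where $n=m^2$. Thus $\kappa=\mathcal O(\log n)$ and $1/p\asymp n$.
- The hypercube has $(1-\lambda_k^2)^{-1}=\frac{D+1}4\big(\frac1k+\frac1{D+1-k}\big)$ with multiplicity $\binom Dk$, for $1\le k\le D$. Thus $\kappa=\mathcal O(1)$ and $1/p\asymp\log n$.

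**Upper bounds.** For $\zeta=0$, the first term of Theorem 1 dominates once
$$R\gtrsim\Big(n^3\frac{\Gamma^2}{\sigma^4}+n\tau^2\Big)\frac{LF_0}{\sigma^2}.$$
The second row of Table 1 uses $\Gamma=\sigma^2\tau$. The third row uses (2) with $\Lambda=\lceil n^{c/2}\rceil$, which gives $\Gamma=\mathcal O(\nu^2\tau)$ on the ring and torus, with a constant depending on $c$. The last row is the condition $d_{\rm eff}\gtrsim\tau\log n/(K+1)$.

**Lower bounds.** Set $L=F_0=\sigma=1$, $\nu^2=1/d_{\rm eff}$ and $\varepsilon=\frac12$. Adding noisy coordinates on which $f$ does not depend leaves Theorem 3 unchanged, so the total variance can be made equal to one.

Fix a small $\rho>0$ and take $R=\lceil\rho n^3/(p\,d_{\rm eff})^2\rceil$. If $d_{\rm eff}\le n^{1-c}$ and $n$ is large, the last entry of the minimum in Theorem 3 is the smallest. Its ratio to $1/\sqrt{nR}$ is of order $\rho^{-1/6}$, which is unbounded as $\rho\to0$. The number of transient iterations is therefore $\Omega\big(n^3/(p\,d_{\rm eff})^2\big)$. This matches the second and third rows of Table 1.
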